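# Strong Universal Consistency of Nearest-Neighbor Regression in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the separable metric spaces in which $k$-nearest-neighbor ($k$-NN) regression is consistent for every distribution whose response has a finite $p$-th moment, $p>1$. The criterion is combinatorial and does not depend on $p$. When it holds, convergence is almost sure, even if $k$ is chosen separately at each query after seeing the data. When it fails, as it does in the hyperbolic plane, no sequence $k_n\to\infty$ with $k_n/n\to0$ is universally consistent, even in probability. For bounded responses, we prove almost sure convergence in every space of σ-finite Nagata dimension, with distance ties allowed and with $k_n$ growing arbitrarily slowly. The proofs split the data stream between two agents and bound the region in which one agent's data outweigh the other's.

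## I. INTRODUCTION

Nearest-neighbor regression needs only a distance, so it applies to strings, shapes, trees and hyperbolic embeddings. When data arrive as a stream, the natural guarantee is strong universal consistency: for every distribution, the error vanishes along almost every sample path.

In $\mathbb R^d$, Stone [1] proved convergence in mean whenever $k_n\to\infty$ and $k_n/n\to0$. Devroye, Györfi, Krzyżak and Lugosi [2] proved almost sure convergence under the same conditions for bounded responses, and under the additional condition $k_n/\log n\to\infty$ for unbounded ones. See [3], [4] for other local averaging rules. The nearest-neighbor proofs cover the space by finitely many cones, which a general metric space does not have.

For classification in metric spaces, convergence in mean is understood. The $k$-NN rule is universally consistent if the space has σ-finite Nagata dimension [5]–[8], and paper [9] proves the converse for complete separable spaces. Other rules are consistent in every separable space [10], [11].

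Less is known about almost sure convergence. Paper [12] obtains it for classification under a differentiation condition when $k_n/\log n\to\infty$. Arguments that treat one query at a time cannot reach all $k_n\to\infty$, because almost sure convergence at a fixed query fails for slowly growing $k_n$ [13]. Kumari and Pestov [14] prove strong consistency in σ-finite dimensional spaces when there are no distance ties. With ties broken as in [2], their result covers only ultrametric spaces.

For unbounded responses, the recent paper [15] studies mean square consistency in connection with Nagata dimension. We have seen only excerpts of it, so our statements on convergence in mean, and individual counterexamples, may overlap with it. We know of no earlier characterization of the spaces in which $k$-NN regression is universally consistent.

Our method has a parallel in the distributed Gaussian process algorithm of Yuan and Zhu [16]. There, each agent predicts from its own nearest sample and accepts outside information only where that information is more precise than its own. Their analysis exploits the fact that an agent's own precision never decreases along its stream. We call the region where outside information prevails the agent's *gate*. If the outside data are frozen, the gate can only shrink. We show that this monotonicity can take the place of cones.

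**Contribution statement.** Our contributions are three-fold:

- We give a necessary and sufficient condition on a separable metric space for universal consistency of $k$-NN regression with unbounded responses. Weak and strong universal consistency turn out to be equivalent.
- For bounded responses, we extend the almost sure convergence in [2] to all spaces of σ-finite Nagata dimension. This settles the case of ties left open in [14], with no logarithmic condition on $k_n$.
- We prove the positive results uniformly over data-dependent and query-dependent choices of $k$, through an almost sure maximal inequality.

*Notations:* $(\mathcal X,\rho)$ is a separable metric space and $B(x,r)$ is a closed ball. Samples are counted with multiplicity, and $\#_nB$ is the number of $i\le n$ with $X_i\in B$. We write $\|V\|_4=(\mathbb E V^4)^{1/4}$. The constants $C,c>0$ may change from line to line. They depend only on $p$ and on the constants $\varepsilon,N$ of Definition IV.2.

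## II. PROBLEM STATEMENT

*Observation model.* The pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. in $\mathcal X\times\mathbb R$, with $\mathbb E|Y|<\infty$. Let $\mu$ be the law of $X$ and let $\eta(x)=\mathbb E[Y\mid X=x]$. By separability, $\mu(\operatorname{supp}\mu)=1$.

*Prediction rules.* We consider two standard treatments of ties.

1. *Tie sharing* [1]. The estimate $\eta_{n,k}(x)$ gives weight $1/k$ to each sample strictly closer to $x$ than the $k$-th smallest distance. The samples at exactly that distance share the remaining weight equally.
2. *Randomized ties* [2]. Each sample carries an independent uniform mark $U_i\in[0,1]$, and the query carries a uniform mark $u$. Samples are ordered by $\rho(x,X_i)$ and then by $|U_i-u|$. The estimate $\tilde\eta_{n,k}(x,u)$ averages the first $k$ responses.

For each $u$, averaging $\tilde\eta_{n,k}(x,u)$ over the marks $U_i$ gives $\eta_{n,k}(x)$. A *range* is a pair of integer sequences $1\le a_n\le b_n\le n$ with $a_n\to\infty$ and $b_n/n\to0$.

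More generally, call weights $W_{ni}(x)\ge0$ with $\sum_{i\le n}W_{ni}(x)=1$ *monotone* if $W_{ni}(x)\ge W_{nj}(x)$ whenever $\rho(x,X_i)\le\rho(x,X_j)$. On a given sample path, a sequence $\hat\eta_n=\sum_iW_{ni}Y_i$ is *regular* if its weights are monotone and Borel in $x$, and $\int\alpha_n\,d\mu\to0$, where

$$\alpha_n(x)=\max_iW_{ni}(x)+\sum_iW_{ni}(x)\min\{1,\rho(x,X_i)\}.$$

The weights may depend on the data, including the responses, in any way.

*Problem statement.* We seek the spaces $\mathcal X$ in which these estimates converge to $\eta$ in $L^p(\mu)$, almost surely, for all distributions with $\mathbb E|Y|^p<\infty$, or for all distributions with bounded $Y$.

## III. PRELIMINARIES

**Definition III.1.** A *star* consists of a *hub* $h$ and *tips* $x_1,\dots,x_q$ such that

$$\rho(x_i,x_j)>\max\{\rho(x_i,h),\rho(x_j,h)\}\quad\text{for all }i\ne j.$$

Its *size* is $q$, and its *balls* are $B(x_i,\rho(x_i,h))$, $i\le q$. ∎

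Deleting tips leaves a star. So does moving all points slightly, since the inequalities are strict. If $q\ge2$, the hub and tips are distinct points.

**Definition III.2** (see [7], [8])**.** The space has *finite Nagata dimension* if its stars have bounded size. It has *σ-finite Nagata dimension* if $\mathcal X=\bigcup_{l\ge1}Q_l$ and there are $s_l>0$, $N_l<\infty$ such that every star with tips in $Q_l$ and all radii less than $s_l$ has size at most $N_l$. ∎

We use Hoeffding's inequality [17]. A sum of $s$ variables in $[-1,1]$, either independent or sampled without replacement from a finite list, deviates from its mean by more than $v$ with probability at most $2e^{-v^2/(2s)}$. We also use the following standard consequence of Burkholder's inequality.

**Lemma III.3.** Let $F_n$ be a bounded function of $n$ independent variables. For each $i\le n$, let $F_n^{-i}$ be a function of all but the $i$-th variable. If $\max_i\|F_n-F_n^{-i}\|_4=O(\log^2n/n)$, then $F_n-\mathbb EF_n\to0$ almost surely.

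**Proof:** The Doob martingale differences $d_i$ of $F_n$ satisfy $\|d_i\|_4\le2\|F_n-F_n^{-i}\|_4$. Burkholder's inequality [18] states that $\|\sum_id_i\|_4\le C\|(\sum_id_i^2)^{1/2}\|_4$. By Minkowski's inequality, the right side is at most $C(\sum_i\|d_i\|_4^2)^{1/2}$. Hence $\mathbb E(F_n-\mathbb EF_n)^4=O(\log^8n/n^2)$, which is summable. ∎

## IV. CONSISTENCY THROUGH GATES

### A. Geometric conditions

The following condition is the criterion for unbounded responses.

**Definition IV.1.** The space has *essentially finite dimension* if every $\Gamma\subseteq\mathcal X$ has a finite subset $F$ with the following property: the stars whose hub and tips lie in $\Gamma$, and whose balls all miss $F$, have bounded size. ∎

The analysis uses a version adapted to $\mu$.

**Definition IV.2.** A Borel set $Q$ is *thin* for $\mu$ if there are $\varepsilon\in(0,1)$ and $N<\infty$ with the following property: every star with hub in $\operatorname{supp}\mu$, tips in $Q$, and all balls of mass at most $\varepsilon$ has size at most $N$. A ball is *light* if its mass is at most $\varepsilon$, and *heavy* otherwise. ∎

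### B. The gate of an agent

Fix a thin set $Q$. Suppose that one agent holds a finite sample $S$, and that another holds points $v_1,\dots,v_a\in\operatorname{supp}\mu$ with weights $z_1,\dots,z_a\ge0$. The gate of the first agent is

$$\mathcal G(S)=\Big\{x\in Q:\ \sum_{i:\,v_i\in B}z_i\ge1+|S\cap B|\ \text{ for some light ball }B=B(x,r)\Big\}.\tag{1}$$

Only the radii $\rho(x,v_i)$ need to be tested, so the gate is Borel. It shrinks when points are added to $S$.

We will give the odd-indexed samples to one agent and the even-indexed samples to the other. Large responses can then inflate an average over a light ball only at queries inside a gate. The agents appear only in the analysis; the estimates are unchanged.

### C. Performance guarantee

**Theorem IV.3** *(Unbounded responses).* Let $1<p<\infty$.

**Part I:** Suppose $\mathcal X$ has essentially finite dimension and $\mathbb E|Y|^p<\infty$. With probability one, every regular sequence converges to $\eta$ in $L^p(\mu)$, and every range satisfies

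$$\int\max_{a_n\le k\le b_n}|\eta_{n,k}(x)-\eta(x)|^p\,\mu(dx)\to0.\tag{2}$$

For each deterministic range, (2) also holds in mean.

**Part II:** Suppose $\mathcal X$ does not have essentially finite dimension. For every sequence $k_n\to\infty$ with $k_n/n\to0$, there is a distribution with $Y=\eta(X)$ and $\mathbb E|Y|^p=1$ such that $\int|\eta_{n,k_n}-\eta|^pd\mu\to\infty$ in probability along a subsequence. The same holds for any treatment of ties. ∎

**Theorem IV.4** *(Integrable and bounded responses).* Suppose $\mathcal X$ has σ-finite Nagata dimension.

**Part I:** If $\mathbb E|Y|<\infty$, then with probability one every regular sequence converges to $\eta$ in $\mu$-measure.

**Part II:** If $Y$ is bounded, then with probability one every range satisfies (2) with $p=1$, and also

$$\int\!\!\int_0^1\max_{a_n\le k\le b_n}|\tilde\eta_{n,k}(x,u)-\eta(x)|\,du\,\mu(dx)\to0.\tag{3}$$

∎

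### D. Discussion

*Classification.* For $Y\in\{0,1\}$, the excess risk of a plug-in classifier is at most twice the $L^1$ error of its estimate [3]. Theorem IV.4 therefore gives strong universal consistency of the $k_n$-NN classifier whenever $k_n\to\infty$ and $k_n/n\to0$. Together with the converse in [9], it shows that weak and strong universal consistency of this classifier hold in the same complete separable spaces. None of our proofs relies on [9].

*Tuning.* The maximum in (2) is inside the integral. The guarantee thus covers cross-validation, local selection rules, and even an adversary who picks $k$ within the range at each query.

*Scope.* We do not characterize convergence in $L^1(\mu)$ under a first moment alone. For randomized ties, our positive result assumes bounded responses.

## V. PROOFS

We bound the mass of a gate in Section V-A and derive a maximal inequality in Section V-B. Section V-C treats noise and ties, and Section V-D proves consistency on a thin set. These four subsections fix a thin set $Q$ with constants $\varepsilon,N$. The theorems follow in Sections V-E and V-F.

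### A. Mass of a gate

The next proof pairs a forward martingale with a reverse one, a device from [19]. There it bounds a risk averaged over time. Monotonicity of the gate gives a bound at the final time.

**Lemma V.1.** Fix the points and weights in (1), and let $\kappa=N\sum_iz_i$. Let $S_m=(X_1,\dots,X_m)$ with $m$ even. Then

$$m\,\mu(\mathcal G(S_m))\le4\kappa+D,$$

where $D\ge0$, $P\{D>v\}\le e^{-v/8}$ for $v\ge0$, and $D=0$ if $\kappa=0$.

**Proof:** Outline: We bound a leave-one-out count, then the number of arrivals in the gate, and finally its mass.

First, we show that any finite sample $S$ has at most $\kappa$ members that lie in the gate of the remaining members. Each such member is in $Q$ and is the center of a light ball $B$ with $|S\cap B|\le\sum_{v_i\in B}z_i$. Go through these balls in order of decreasing radius, and keep a ball if its center lies in no ball kept earlier.

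The kept balls cover all the centers. The distance between two kept centers exceeds both radii. Hence the centers of the kept balls containing $v_i$ are the tips of a star with hub $v_i$ and light balls, so there are at most $N$ of them. The number of members in question is therefore at most

$$\sum_{B\text{ kept}}|S\cap B|\le\sum_{B\text{ kept}}\ \sum_{v_i\in B}z_i\le\kappa.$$

Second, for $m/2<j\le m$, put $\xi_j=\mathbf 1\{X_j\in\mathcal G(S_{j-1})\}$, and let $\xi$ be their sum. Let $\mathcal F_j$ be the σ-field of events invariant under permutations of $X_1,\dots,X_j$. The variables $\xi_{j+1},\dots,\xi_m$ are $\mathcal F_j$-measurable, and the first step gives $\mathbb E[\xi_j\mid\mathcal F_j]\le\kappa/j\le2\kappa/m$. Conditioning successively, starting from the smallest $j$, yields

$$\mathbb E\,2^{\xi}\le(1+2\kappa/m)^{m/2}\le e^\kappa.$$

Finally, put $\pi_j=\mu(\mathcal G(S_{j-1}))$, and let $\pi$ be their sum over the same $j$. Since $\mathbb E[2^{-\xi_j}\mid S_{j-1}]=1-\pi_j/2\le e^{-\pi_j/2}$, we have $\mathbb E[2^{-\xi}e^{\pi/2}]\le1$. The Cauchy–Schwarz inequality gives $\mathbb E e^{\pi/4}\le e^{\kappa/2}$.

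The gate shrinks along the stream, so $\pi\ge(m/2)\mu(\mathcal G(S_m))$. Markov's inequality now proves the tail bound for $D=(m\mu(\mathcal G(S_m))-4\kappa)_+$. If $\kappa=0$, the gate is empty. ∎

### B. An almost sure maximal inequality

Let $Z=\varphi(X,Y)\ge0$ and $Z_i=\varphi(X_i,Y_i)$. Define

$$M_nZ(x)=\max_{r:\ \#_nB(x,r)\ge1}\ \frac{1}{\#_nB(x,r)}\sum_{i\le n:\ X_i\in B(x,r)}Z_i.$$

For a single measure, the passage from covering to maximal inequalities is classical; see [20]. Here the averages are empirical, while the integration is against $\mu$. Our truncation along dyadic times follows the usual proofs of strong laws, as in [4].

**Proposition V.2** *(Maximal inequality).*

**Part I:** If $\mathbb EZ<\infty$ and $t>0$, then almost surely $\limsup_n\mu\{x\in Q:M_nZ>t\}\le C\,\mathbb EZ/t$.

**Part II:** If $p>1$ and $\mathbb EZ^p<\infty$, then almost surely $\limsup_n\int_Q(M_nZ)^pd\mu\le C\,\mathbb EZ^p$. Moreover, $\sup_n\mathbb E\int_Q(M_nZ)^pd\mu\le C\,\mathbb EZ^p$.

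**Proof:** Outline: We dispose of the heavy balls, cover the level sets for light balls by two gates, and sum over the levels.

First, let $H_n$ be the set of $x$ for which the smallest closed ball around $x$ of mass at least $\varepsilon$ contains fewer than $\varepsilon n/2$ samples. A binomial tail bound gives $P\{x\in H_n\mid X_i,Y_i\}\le Ce^{-cn}$ for all $x$ and $i\le n$. Hence

$$\mathbb E\mu(H_n)\le Ce^{-cn},\qquad\mathbb E\Big[\mu(H_n)\max_{i\le n}Z_i^p\Big]\le Cne^{-cn}\,\mathbb EZ^p.\tag{4}$$

These bounds are summable, so the contribution of $H_n$ vanishes almost surely in both parts. In Part II its mean is at most $C\,\mathbb EZ^p$. Outside $H_n$, every average over a heavy ball is at most $\frac2{\varepsilon n}\sum_{i\le n}Z_i$. This quantity obeys all the claimed bounds, by the strong law and Jensen's inequality. It remains to treat $M_n'Z$, the maximum over light balls, taken as zero if there is none containing a sample.

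Second, fix $j\ge2$ and $t>0$. Agent 1 holds the odd indices and agent 2 the even ones. Let $\mathcal G^{[1]}$ be the gate (1) in which:

- $S$ consists of the $2^{j-1}$ inputs of agent 1 with index at most $2^j$;
- the weighted points are the inputs of agent 2 with index at most $2^{j+1}$, with weights $t^{-1}Z_i\mathbf 1\{Z_i>t\}$.

Define $\mathcal G^{[2]}$ by exchanging the agents.

Let $2^j\le n<2^{j+1}$. Suppose a light ball $B$ centered at $x\in Q$ has $s=\#_nB\ge1$ and average greater than $5t$. Then the sum of $Z_i\mathbf 1\{Z_i>t\}$ over the samples in $B$ exceeds $4ts$. One agent contributes more than $2ts\ge t(1+s)$, so $x$ lies in the other agent's gate.

The agents' data are independent. We may therefore apply Lemma V.1 to each gate, conditionally on its weighted points. For all $n$ in the block, this gives

$$\mu\{x\in Q:M_n'Z>5t\}\le\frac{16N}{t}\cdot\frac1{2^{j+1}}\sum_{i\le2^{j+1}}Z_i\mathbf 1\{Z_i>t\}+2^{1-j}D_{j,t}.\tag{5}$$

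Here $D_{j,t}$ is the sum of the two remainders. Each remainder has bounded conditional moments and vanishes unless one of its weights is nonzero. Thus $D_{j,t}=0$ if $\max_{i\le2^{j+1}}Z_i\le t$, and

$$\mathbb ED_{j,t}+\mathbb ED_{j,t}^2\le C\min\{1,\,2^jP\{Z>t\}\}.\tag{6}$$

For fixed $t$, this implies $2^{-j}D_{j,t}\to0$ almost surely. Part I follows from (5) and the strong law.

Finally, let $p>1$. We have

$$\int_Q(M_n'Z)^pd\mu\le10^p\sum_{l\in\mathbb Z}2^{lp}\,\mu\{x\in Q:M_n'Z>5\cdot2^l\}.$$

Since $\sum_{l:\,2^l<z}2^{l(p-1)}z\le Cz^p$, inequality (5) gives

$$\int_Q(M_n'Z)^pd\mu\le\frac{C}{2^{j+1}}\sum_{i\le2^{j+1}}Z_i^p+CT_j,\qquad T_j=\sum_{l\in\mathbb Z}2^{lp-j}D_{j,2^l}.$$

By (6), $\mathbb ET_j\le C\sum_l2^{lp}P\{Z>2^l\}\le C\,\mathbb EZ^p$. This proves the bound in mean, the cases $n\le3$ being immediate.

It remains to show that $T_j\to0$ almost surely. Since $\max_{i\le n}Z_i^p/n\to0$ almost surely, $T_j$ eventually equals the sum $T_j'$ of its terms with $lp<j$. The Cauchy–Schwarz inequality and (6) give

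$$\mathbb E(T_j')^2\le\Big(\sum_{lp<j}2^{(lp-j)/2}\Big)\sum_{lp<j}2^{3(lp-j)/2}\,\mathbb ED_{j,2^l}^2\le C\sum_{lp<j}2^{(lp-j)/2}\,2^{lp}P\{Z>2^l\}.$$

Summing over $j$ first yields $\sum_j\mathbb E(T_j')^2\le C\,\mathbb EZ^p<\infty$. Hence $T_j'\to0$ almost surely. ∎

### C. Noise and ties

Let $R_i(x)=\#_nB(x,\rho(x,X_i))$, and define the influence of sample $i$ as

$$J_{n,i}=\int_Q\frac{\mu(dx)}{R_i(x)}.$$

Monotone weights satisfy $W_{ni}\le1/R_i$, because $R_i$ samples have weight at least $W_{ni}$.

**Lemma V.3.** For $n\ge3$, $\|J_{n,i}\|_4\le C\log n/n$.

**Proof:** Let $A_s$ be the set of $x\in Q$ for which $B(x,\rho(x,X_i))$ is light and $R_i(x)\le s$. Choose the even number $m\in\{n-2,n-1\}$. Then $A_s$ lies in the gate of $m$ of the other samples against the single point $X_i$ with weight $s$. Lemma V.1 gives $\|\mu(A_s)\|_4\le Cs/n$ for $s\ge1$.

If the ball is heavy and $x\notin H_n$, then $R_i(x)\ge\varepsilon n/2$. Therefore

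$$J_{n,i}\le\sum_{l=0}^{\lceil\log_2n\rceil}2^{1-l}\mu(A_{2^l})+\frac2{\varepsilon n}+\mu(H_n).$$

Minkowski's inequality and (4) finish the proof. ∎

For integers $K\ge1$, put

$$\delta_K=\int_0^2\min\Big\{1,\ \sum_{s\ge1}2e^{-\max\{K,s\}v^2/2}\Big\}\,dv.$$

Dominated convergence gives $\delta_K\to0$.

**Lemma V.4.** Let $e_i=e(X_i,Y_i)$ satisfy $|e_i|\le1$ and $\mathbb E[e_i\mid X_i]=0$. Define

$$g_{n,K}(x)=\max_{r\ge0}\frac{\big|\sum_{i\le n:\,X_i\in B(x,r)}e_i\big|}{\max\{K,\#_nB(x,r)\}}.$$

Then almost surely $\limsup_n\int_Qg_{n,K}\,d\mu\le\delta_K$.

**Proof:** Given the inputs, the balls around $x$ determine at most one index set of each size. Hoeffding's inequality and a union bound give $\mathbb Eg_{n,K}(x)\le\delta_K$.

Deleting sample $i$ affects only the balls that contain it. Such a ball holds $s\ge R_i(x)$ samples. Its ratio changes by at most $1/K\le1/s$ if $s\le K$, and by at most $2/s$ otherwise. So the integral changes by at most $2J_{n,i}$, and Lemmas V.3 and III.3 apply. ∎

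**Lemma V.5.** Suppose $|Y|\le1$, and for $n>K$ define

$$\Delta_{n,K}=\int_Q\int_0^1\max_{K\le k\le n-1}|\tilde\eta_{n,k}(x,u)-\eta_{n,k}(x)|\,du\,\mu(dx).$$

Then almost surely $\limsup_n\Delta_{n,K}\le\delta_K$.

**Proof:** Fix the pairs $(X_i,Y_i)$ and the query $(x,u)$. Then $k(\tilde\eta_{n,k}-\eta_{n,k})$ is a centered sum of at most $k$ responses, sampled without replacement from those tied at the $k$-th distance. Hoeffding's inequality and a union bound over $k$ give $\mathbb E\Delta_{n,K}\le\delta_K$.

Let $\tau_i(x,u)$ be the rank of sample $i$ after ties are broken. Deleting this sample changes $\tilde\eta_{n,k}$ by at most $(2/k)\mathbf 1\{\tau_i\le k\}\le2/\tau_i$. Averaging over the marks shows that $\eta_{n,k}$ changes by at most twice the weight of sample $i$, hence by at most $2/R_i$. We use the following claim, proved below.

*Claim V.5.1.* Conditionally on the inputs, $\big\|\int_0^1du/\tau_i(x,u)\big\|_4\le C\log n/R_i(x)$.

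By the claim and Minkowski's integral inequality, the change in $\Delta_{n,K}$ has $L^4$ norm at most $C\log n\,\|J_{n,i}\|_4$. Lemmas V.3 and III.3 finish the proof. ∎

*Proof of Claim V.5.1:* Suppose $q$ samples are strictly closer to $x$ than $X_i$, and $T$ samples, including $X_i$, are at the same distance. Then $R_i=q+T$ and $\tau_i=q+\sigma(u)$, where $\sigma(u)$ is the rank of $|U_i-u|$ within the tied group.

If $\sigma(u)\le s$, fewer than $s$ other marks of the group lie between $U_i$ and $u$. So $\{u:\sigma(u)\le s\}$ is covered by at most $2s$ of the spacings that the $T$ marks cut in $[0,1]$. Their positions depend only on the rank of $U_i$ among these marks, which is independent of the spacings. Each spacing is $\mathrm{Beta}(1,T)$ and has $L^4$ norm at most $3/T$.

Summing over dyadic $s$ gives $\|\int_0^1du/\sigma(u)\|_4\le C\log n/T$. Also $1/\tau_i\le1/(q+1)$. Since $\max\{q+1,T\}\ge R_i/2$, the claim follows. □

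### D. Consistency on a thin set

**Proposition V.6.** If $\mathbb E|Y|<\infty$, then with probability one every regular sequence converges to $\eta$ in $\mu$-measure on $Q$. If $\mathbb E|Y|^p<\infty$ with $p>1$, the convergence holds in $L^p(Q,\mu)$.

**Proof:** First, we write monotone weights as mixtures of ball averages. For $0\le w<\max_iW_{ni}(x)$, the set $I_w=\{i:W_{ni}(x)>w\}$ is the index set of a closed ball around $x$. For any numbers $z_i$,

$$\sum_iW_{ni}z_i=\int_0^{\max_iW_{ni}}\sum_{i\in I_w}z_i\,dw,\qquad\int_0^{\max_iW_{ni}}|I_w|\,dw=1.$$

For $Z$ as in Proposition V.2 and $e$ as in Lemma V.4, it follows that

$$\sum_iW_{ni}Z_i\le M_nZ,\qquad\Big|\sum_iW_{ni}e_i\Big|\le g_{n,K}+K\max_iW_{ni}.\tag{7}$$

Second, we decompose the response. Take $p=1$ for the first assertion, and fix $\beta>0$. Let $Y_L$ be $Y$ clipped to $[-L,L]$, and let $\eta_L(x)=\mathbb E[Y_L\mid X=x]$. Bounded Lipschitz functions are dense in $L^p(\mu)$. We can therefore choose $L$ and a bounded Lipschitz $f$ such that

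$$Z=|Y-Y_L+\eta_L(X)-f(X)|$$

satisfies $\mathbb EZ^p\le\beta^p$. Put $e=(Y_L-\eta_L(X))/(2L)$. Then $|Y-f(X)-2Le|=Z$, and Jensen's inequality gives $\|\eta-f\|_{L^p(\mu)}\le\beta$.

Choose $C_f$ such that $|f(x)-f(x')|\le C_f\min\{1,\rho(x,x')\}$. By (7),

$$|\hat\eta_n-\eta|\le(C_f+2LK)\alpha_n+2Lg_{n,K}+M_nZ+|f-\eta|.\tag{8}$$

Finally, we pass to the limit. Only the first term in (8) depends on the weights. It tends to zero in $L^p(\mu)$ for every regular sequence, since $\alpha_n\le2$. Also $g_{n,K}\le1$. For $p>1$, Lemma V.4 and Proposition V.2 give

$$\limsup_n\|\hat\eta_n-\eta\|_{L^p(Q,\mu)}\le2L\delta_K^{1/p}+C\beta.$$

For $p=1$ and $t>0$, they give

$$\limsup_n\mu\{x\in Q:|\hat\eta_n-\eta|>4t\}\le(2L\delta_K+C\beta)/t.$$

Let $K\to\infty$ and then $\beta\to0$, using rational $\beta$ and $t$. This discards countably many null events, none of which depends on the weights. ∎

**Lemma V.7.** With probability one, the following holds for every range. If $k_n(x)$ is the smallest $k\in[a_n,b_n]$ maximizing $|\eta_{n,k}(x)-\eta(x)|$, then $\eta_{n,k_n(x)}(x)$ is a regular sequence.

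**Proof:** The weights are Borel, monotone, and at most $1/a_n$. Almost surely, the empirical frequency of each set in a countable base of $\mathcal X$ converges to its mass. On this event, every neighborhood of every $x\in\operatorname{supp}\mu$ eventually contains more than $b_n$ samples. Hence $\alpha_n(x)\to0$ on the support, and dominated convergence applies. ∎

### E. Proof of Theorem IV.3

**Lemma V.8.** If $\mathcal X$ has essentially finite dimension, then $\operatorname{supp}\mu$ is thin for every $\mu$.

**Proof:** Suppose the support is not thin. For each $l$, choose a star in the support with hub $h_l$, at least $l$ tips $x_{l,i}$, and balls of mass less than $2^{-l}$. Choose $\theta_l>0$ so small that:

- moving the hub and each tip by less than $\theta_l$ leaves a star;
- the enlarged balls $B_{l,i}=B(x_{l,i},\rho(x_{l,i},h_l)+3\theta_l)$ still have mass less than $2^{-l}$.

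By the triangle inequality, each ball of a star moved in this way lies in the corresponding $B_{l,i}$.

Let $\phi_l(x)$ be the fraction of indices $i$ with $x\in B_{l,i}$. Since $\int\phi_l\,d\mu<2^{-l}$, the set

$$\Gamma=\{x\in\operatorname{supp}\mu:\phi_l(x)\to0\}$$

has full measure. It is therefore dense in the support, and we can move each star into $\Gamma$.

For any finite $F\subseteq\Gamma$, eventually $\sum_{x\in F}\phi_l(x)\le1/2$. Then at least half of the balls of the $l$-th moved star miss $F$. Deleting the other tips gives arbitrarily large stars in $\Gamma$ whose balls miss $F$. This contradicts Definition IV.1. ∎

**Proof of Theorem IV.3 Part I:** Apply Proposition V.6 with $Q=\operatorname{supp}\mu$, and then Lemma V.7. This proves the almost sure statements.

For convergence in mean, put $Z=|Y|\mathbf 1\{|Y|>L\}$. By (7), the integral in (2) is at most

$$3^{p-1}\Big(L^p+\mathbb E|Y|^p+\int(M_nZ)^pd\mu\Big).$$

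By Proposition V.2, the mean of the last term tends to zero as $L\to\infty$, uniformly in $n$. The integrals in (2) are thus uniformly integrable, and so they converge in mean. ∎

**Proof of Theorem IV.3 Part II:** Outline: We place large responses on the hubs of ever larger stars. At a suitable time, most tips use the response of their hub.

First, we construct the distribution. Let $\Gamma$ violate Definition IV.1, fix $x_0\in\Gamma$, and set $n_0=1$. At stage $j\ge1$, put $w_j=2^{-j}/n_{j-1}$. Since $k_n/n\to0$, we can choose $n_j>n_{j-1}$ so large that

$$\pi_j=\frac{k_{n_j}}{4n_j}\qquad\text{satisfies}\qquad q_j=\lfloor w_j/\pi_j\rfloor-1\ge4^j.$$

Choose a star in $\Gamma$ with hub $h_j$ and $q_j$ tips, whose balls miss $x_0$ and all points of earlier stages. Its hub and tips lie in these balls, so they are new points. Give each of them mass $\pi_j$. Stage $j$ has mass at most $w_j$, and we put the mass left over from all stages on $x_0$.

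Set $\eta(h_j)=(2^{-j}/\pi_j)^{1/p}$, set $\eta=0$ elsewhere, and let $Y=\eta(X)$. Then $\mathbb E|Y|^p=1$.

Second, we bound the error at $n=n_j$, with $k=k_{n_j}$. The probability that some sample comes from a later stage is at most $n_j\sum_{l>j}w_l\le2^{-j}$. Outside this event, the star's ball around a tip $x$ contains samples only at $x$ and at $h_j$.

Call a point of stage $j$ *typical* if it has been sampled between $k/8$ and $3k/8$ times. Its count is binomial with mean $k/4$. By Chebyshev's inequality, it is atypical with probability at most $16/k$. Markov's inequality then shows that, with probability at least $1-2^{-j}-48/k$, no later stage is sampled and the hub and at least half of the tips are typical.

On this event, the ball around a typical tip $x$ holds fewer than $k$ samples. Each of them receives weight $1/k$, however ties are treated. All responses are nonnegative, so the estimate at $x$ is at least $\eta(h_j)/8$, whereas $\eta(x)=0$. Therefore

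$$\int|\eta_{n,k}-\eta|^pd\mu\ge\frac{q_j}{2}\,\pi_j\Big(\frac{\eta(h_j)}8\Big)^p\ge2^{j-1}8^{-p}.$$

Since $k_{n_j}\to\infty$, the probability of the event tends to one. ∎

### F. Proof of Theorem IV.4

First, we find thin sets of almost full measure. Stars are stable under small moves, so the sets $Q_l$ of Definition III.2 may be replaced by their closures. Fix $L$, put $s=\min_{l\le L}s_l$, and let

$$Q=\Big\{x\in\bigcup_{l\le L}Q_l:\ \mu(B(x,s/2))>\varepsilon\Big\}.$$

A light ball centered in $Q$ has radius less than $s$. Hence $Q$ is thin with $N=\sum_{l\le L}N_l$. Taking $L$ large and then $\varepsilon$ small makes $\mu(Q)$ arbitrarily close to one. Proposition V.6, applied along a sequence of such sets, proves Part I.

For Part II, scale so that $|Y|\le1$. Part I, Lemma V.7 and bounded convergence give (2) with $p=1$. For fixed $K$ and large $n$, the integral in (3) exceeds the one in (2) by at most $\Delta_{n,K}+2\mu(\mathcal X\setminus Q)$. Apply Lemma V.5, let $K\to\infty$, and let $\mu(Q)\to1$ along the same sequence of sets. ∎

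## VI. EXAMPLES

*Normed and ultrametric spaces.* Finite Nagata dimension implies essentially finite dimension, with $F=\emptyset$. This covers finite-dimensional normed spaces and separable ultrametric spaces [7], [8].

*Finite Nagata dimension is not necessary.* Take a center $o$ and countably many leaves, at distance $1$ from $o$ and distance $2$ from each other. There are stars of every size. However, every star with at least two tips has hub $o$, so Definition IV.1 holds with $F=\Gamma\cap\{o\}$.

*The hyperbolic plane.* Suppose two tips are at distances $r_2\le r_1<1$ from a hub and make an angle $\theta\le1/2$ there. Moving along a circle and then radially shows that their distance is at most $\theta\sinh r_2+r_1-r_2\le r_1$, which is impossible in a star. Stars with radii below $1$ thus have at most $12$ tips, and Theorem IV.4 applies.

Now take $q$ equally spaced points on a circle of radius $r$. Their smallest mutual distance $d$ satisfies $\sinh(d/2)=\sinh r\,\sin(\pi/q)$, so $d>r$ for large $r$. They then form a star whose hub is the center of the circle. An isometry moves this star and its balls away from any finite set, so Theorem IV.3 Part II applies.

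Thus, for every $k_n\to\infty$ with $k_n/n\to0$, the $k_n$-NN classifier on the hyperbolic plane is strongly universally consistent. Yet $k_n$-NN regression there is inconsistent for some noiseless square-integrable response.

## VII. CONCLUSION

For responses with a finite $p$-th moment, $p>1$, nearest-neighbor regression with tie sharing is universally consistent exactly in the spaces of essentially finite dimension. There it converges almost surely, uniformly over local choices of $k$. For bounded responses, σ-finite Nagata dimension suffices, with shared or randomized ties. Both positive results follow from the monotonicity of an agent's gate along its stream. The characterization at $p=1$, and the one for randomized ties with unbounded responses, are left for future work.

## REFERENCES

[1] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[2] L. Devroye, L. Györfi, A. Krzyżak, and G. Lugosi, "On the strong universal consistency of nearest neighbor regression function estimates," *Ann. Statist.*, vol. 22, 1994.

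[3] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[4] M. Hansmann, M. Kohler, and H. Walk, "On the strong universal consistency of local averaging regression estimates," preprint, TU Darmstadt, 2017.

[5] F. Cérou and A. Guyader, "Nearest neighbor classification in infinite dimension," *ESAIM Probab. Stat.*, vol. 10, 2006.

[6] D. Preiss, "Dimension of metrics and differentiation of measures," in *General Topology and Its Relations to Modern Analysis and Algebra V*, 1983.

[7] P. Assouad and T. Quentin de Gromard, "Recouvrements, dérivation des mesures et dimensions," *Rev. Mat. Iberoam.*, vol. 22, 2006.

[8] B. Collins, S. Kumari, and V. G. Pestov, "Universal consistency of the k-NN rule in metric spaces and Nagata dimension," arXiv:2003.00894, 2020.

[9] V. G. Pestov, "Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III," preprint, 2025.

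[10] S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss, "Universal Bayes consistency in metric spaces," *Ann. Statist.*, vol. 49, 2021.

[11] L. Györfi and R. Weiss, "Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces," *J. Mach. Learn. Res.*, vol. 22, 2021.

[12] K. Chaudhuri and S. Dasgupta, "Rates of convergence for nearest neighbor classification," in *Proc. NIPS*, 2014.

[13] L. Devroye, "Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates," *Z. Wahrsch. Verw. Gebiete*, vol. 61, 1982.

[14] S. Kumari and V. G. Pestov, "Universal consistency of the k-NN rule in metric spaces and Nagata dimension. II," *ESAIM Probab. Stat.*, vol. 28, 2024.

[15] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss, "On k-nearest-neighbor regression in metric spaces," arXiv:2610.41896, 2026.

[16] Z. Yuan and M. Zhu, "Lightweight distributed Gaussian process regression for online machine learning," arXiv:2105.04738, 2021.

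[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.

[19] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence," in *Proc. FOCS*, 2023.

[20] J. M. Aldaz, "Kissing numbers and the centered maximal operator," *J. Geom. Anal.*, vol. 31, 2021.
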